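\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\F}{\mathcal{F}}

\title{Multi-sided matching with individual-based stability: a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Matching markets with more than two sides need not have core stable outcomes.
We determine exactly when stability against deviations by single players avoids
this problem. A market structure is a finite list of the combinations of sides
that may form a coalition. Each side may have any number of players. Agents rank
the feasible coalitions arbitrarily and may find some unacceptable, while objects
are indifferent. We prove that a structure guarantees an individually stable
partition if and only if it avoids three obstructions, which can be detected in
polynomial time. If it avoids them, such a partition can be computed in
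polynomial time, even with ties. For every other structure, checking existence
is NP-complete, even when agents have strict preferences. The positive case
includes markets with any number of sides. We prove analogous dichotomies for
Nash stability, for contractual Nash stability combined with individual
rationality and, provided every feasible coalition can be assembled one agent at
a time, for contractual Nash stability alone.
\end{abstract}

\section{Introduction}

A marriage market has a core stable matching whatever the preferences of its
participants~\cite{GS62}. This guarantee is easily lost when the rules on who may
be matched with whom are changed. It fails for roommates~\cite{GS62}. It also
fails for the three-sided markets proposed by Knuth~\cite{Knu76}, where the core
can be empty~\cite{Alk88} and checking whether it is non-empty is
NP-complete~\cite{NH91}.

Aziz~\cite{Azi12} suggested that such negative results might be avoided by
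allowing only one player to deviate at a time. He viewed marriage and roommate
markets as hedonic games and studied \emph{Nash stability (NS)},
\emph{individual stability (IS)} and \emph{contractual Nash stability (CNS)}.
For IS, the dividing line in these two settings is the same as for the core:
marriage games always have an IS matching and roommate games do not. This leaves
open in which markets IS gives a guarantee that the core cannot give.

In this paper, we answer this question for all multi-sided markets with
unrestricted preferences. A \emph{market structure} lists the combinations of
sides that may form a coalition. For example, it may allow a man and a woman,
with or without a dog. Sides consist either of agents, who have arbitrary
preferences and may declare coalitions unacceptable, or of objects, which are
indifferent. We associate a directed graph with each structure and call the
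structure \emph{tame} if three parity conditions hold. Our main result
(Theorem~\ref{th:main}) is the following dichotomy.
\begin{itemize}
\item In a tame structure, every game has an IS partition, and one can be
computed in polynomial time.
\item In every other structure, an IS partition may fail to exist, and checking
existence is NP-complete even when all agents have strict preferences.
\end{itemize}
Theorem~\ref{th:others} gives the corresponding classifications for NS and, under
an assumption on the structure, for CNS. It also shows that checking the
existence of an individually rational CNS matching is NP-complete, which answers
a question in~\cite{Azi12}.

The dichotomy shows that IS reaches well beyond the core. Among structures
without objects, only marriage markets guarantee a core stable partition, whereas
tame structures can have any number of sides and arbitrarily large coalitions.
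It also shows that odd cycles among the sides, the familiar cause of instability
for roommates, are only one of three causes. For instance, adding single rooms
that are open to both sexes to a marriage market makes the existence of an IS
matching NP-complete, although the rooms have no preferences. On the other hand,
existence is guaranteed if only men can rent, even if a woman may then move in
and both care about the house.

\section{Related literature}

NS and IS for hedonic games were studied by Bogomolnaia and
Jackson~\cite{BJ02}, and CNS by Sung and Dimitrov~\cite{SD07}. The closest work
to ours is that of Aziz~\cite{Azi12}. Allowing ties and unacceptability, he
proved that marriage games always have an IS matching and that roommate games
always have a CNS matching. He also proved that existence is NP-complete for NS
in marriage games and for IS in roommate games. These four statements are special
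cases of our classification.

Restrictions on coalitions that guarantee stability for all preferences are
classical for the core~\cite{KW82,BGV97}. For IS, Igarashi and
Elkind~\cite{IE16} proved existence when coalitions must be connected in a forest
on the players. P\'apai~\cite{Pap07} characterized restrictions on acceptable
coalitions that guarantee NS or IS partitions under strict preferences. We know
her unpublished manuscript only through the account in~\cite{Azi12}, so we cannot
exclude an overlap with our existence criteria for strict games without objects.
That account reports no algorithms or complexity results. Our criterion is easy
to test because the sides have unbounded size. For a family of coalitions on a
fixed set of players, recognizing the IS guarantee is coNP-hard
(Proposition~\ref{pr:fixed}).

Existence results for the core of multi-sided markets rely on restricted
preferences~\cite{Dan03,MDCS21}. From Danilov~\cite{Dan03} we take the idea of
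settling some sides first and adding the others later. Our algorithm combines it
with deferred acceptance~\cite{GS62} and with the treatment of ties
in~\cite{Azi12}. Using a game without a stable outcome as a hardness gadget is
standard; see~\cite{Azi12,PE15}. Peters and Elkind~\cite{PE15} give general
sufficient conditions for hardness, and Zech and Bullinger~\cite{ZB25} use such
games as black boxes for questions about dynamics. What is new here is the exact
boundary across all structures, rather than hardness for any one familiar class.

\section{Preliminaries}

\paragraph{Hedonic games.}
A \emph{hedonic game} consists of a set $N$ of $n$ players and, for each player
$i$, a weak order $\succsim_i$ on the coalitions containing $i$. We write $S+i$
for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$, and use the same notation for
multisets. In a partition $\pi$ of $N$, the coalition of $i$ is $\pi(i)$. A
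coalition $S$ is \emph{acceptable} to $i\in S$ if $S\succsim_i\{i\}$. A partition
is \emph{individually rational (IR)} if each coalition is acceptable to its
members.

\paragraph{Multi-sided games.}
A \emph{market structure} $\F$ has finitely many \emph{sides}, each of which is
an \emph{agent side} or an \emph{object side}, and a finite set of \emph{shapes}.
A shape is a multiset of at least two sides, at least one of them an agent side.
We write $\sigma\in\F$ if $\sigma$ is one of the shapes.

An \emph{$\F$-game} is a hedonic game in which every player belongs to a side,
and is accordingly an \emph{agent} or an \emph{object}. A coalition is
\emph{feasible} if it is a singleton or the multiset of its members' sides is a
shape. Every player strictly prefers feasible coalitions to infeasible ones.
Objects are indifferent among feasible coalitions, and agents rank them
arbitrarily. The game is \emph{strict} if no agent is indifferent between two
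feasible coalitions. We only consider partitions into feasible coalitions.

In examples, capital letters are agent sides and small letters are object sides.
Thus $\{MW\}$ gives marriage games and $\{RR\}$ gives roommate games. In
computational statements $\F$ is fixed unless we say otherwise, and the input
lists each agent's ranking of his polynomially many feasible coalitions.

\paragraph{Stability concepts.}
A \emph{deviation} from $\pi$ is a move of a player $i$ to some
$S\in\pi\cup\{\emptyset\}$ with $i\notin S$ and $S+i\succ_i\pi(i)$. Only agents
can deviate, and $S+i$ is necessarily feasible. We say that $S$ \emph{welcomes}
$i$ if $S+i$ is feasible and $S+i\succsim_j S$ for all $j\in S$. A partition is
\begin{itemize}
\item \emph{NS} if there is no deviation;
\item \emph{IS} if there is no deviation in which $S$ welcomes $i$;
\item \emph{CNS} if there is no deviation in which $\pi(i)-i\succsim_j\pi(i)$ for
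all $j\in\pi(i)-i$;
\item \emph{core stable} if there is no coalition $S$ with $S\succ_j\pi(j)$ for
all $j\in S$.
\end{itemize}
We write CNS\&IR for partitions that are both CNS and IR. Every NS partition is
IS and CNS, and every IS partition is IR.

\paragraph{Tame structures.}
Only some shapes can be assembled by agents who move one at a time. Define
\emph{group shapes} inductively as follows.
\begin{itemize}
\item A single object side is a group shape. So is every shape that consists of
two agent sides.
\item If $\sigma$ is a group shape, $t$ is an agent side and $\sigma+t\in\F$,
then $\sigma+t$ is a group shape. In this case we say that $\sigma$
\emph{admits} $t$.
\end{itemize}
A \emph{group} is a coalition whose sides form a group shape. Every group has a
\emph{build order} $z_1,\dots,z_k$, in which $z_2,\dots,z_k$ are agents and each
\emph{prefix} $Z_j=\{z_1,\dots,z_j\}$ with $j\ge2$ is a group.

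The \emph{side graph} of $\F$ is a directed graph on the agent sides, with loops
allowed. It has
\begin{itemize}
\item \emph{pair arcs} $s\to t$ and $t\to s$ whenever $\{s,t\}\in\F$;
\item a \emph{group arc} $s\to t$ whenever some group shape containing $s$
admits $t$.
\end{itemize}
An arc can be of both kinds. The strongly connected components are called
\emph{blocks}.

Suppose there is no directed cycle of odd length. Then there is no closed walk of
odd length, so all walks between two given sides of a block have the same parity.
Hence each block splits into two \emph{halves} such that every arc inside the
block goes from one half to the other. If the block is a single side, one half is
empty.

\begin{definition}
A structure is \emph{tame} if the following conditions hold.
\begin{description}
\item[(T1)] The side graph has no directed cycle of odd length.
\item[(T2)] In each block, all group arcs inside the block start in the same
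half.
\item[(T3)] No group shape admits two sides that lie in different halves of the
same block.
\end{description}
\end{definition}

The group shapes can be found in order of size, so tameness can be tested in time
polynomial in the description of $\F$. Table~\ref{tab:examples} gives examples.

For CNS a different notion matters. A \emph{fork} is a shape $\eta+s+t$ such that
$\eta$ is non-empty, $s$ and $t$ are agent sides (possibly equal), and
$\eta+s$ and $\eta+t$ are also shapes.

\section{Negative results}

We begin with the benchmark for the core. The following observation is folklore
in spirit; compare~\cite{Alk88,GS62}.

\begin{proposition}\label{pr:core}
Let $\F$ have no object sides. Every $\F$-game has a core stable partition if and
only if all shapes are pairs and these pairs form a bipartite graph on the sides.
\end{proposition}
\begin{proof}
If the condition holds, every $\F$-game is a marriage game and~\cite{GS62}
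applies. Otherwise, we find an odd number $L\ge3$ of feasible coalitions
$S_0,\dots,S_{L-1}$ such that cyclically consecutive ones share exactly one
player and no other player lies in two of them. If the pairs are not bipartite,
use the edges of an odd closed walk, with a separate player for each position. If
some shape has at least three members, choose players for three of its positions
and complete each two of them to that shape with new players.

Let only the $S_i$ and singletons be acceptable, and let each $S_i$ be strictly
better than being alone. Let the common player of $S_i$ and $S_{i+1}$ prefer
$S_{i+1}$. Since $L$ is odd, any IR partition omits two consecutive coalitions
$S_i$ and $S_{i+1}$. Then $S_i$ blocks. \qed
\end{proof}

This argument does not work for IS, because a coalition can only be formed when
all but one of its members are already together. We therefore need a gadget that
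assembles itself.

In the next lemma and theorem, a game is specified by its \emph{listed}
coalitions. Agents rank listed coalitions above being alone and all other
coalitions below. Unspecified comparisons are strict and arbitrary. Since every
shape contains an agent side, an IS partition consists of listed coalitions and
singletons.

Let $s\to t$ be an arc and let $x$ and $y$ be distinct agents of sides $s$ and
$t$. A \emph{link} from $x$ to $y$ is a sequence $z_1,\dots,z_k$ with $z_k=y$,
obtained as follows. For a pair arc, it is $x,y$. For a group arc, take a group
shape that contains $s$ and admits $t$, form a group of this shape from $x$ and
new \emph{helper} players, and append $y$ to a build order of that group. The
prefixes $Z_2,\dots,Z_k$ are listed, and agents prefer longer prefixes to shorter
ones. Agent $y$ ranks $Z_k$ first among all his coalitions. We say that $y$ is
\emph{captured} in $\pi$ if $Z_k\in\pi$.

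\begin{lemma}\label{le:link}
Suppose the helpers of a link from $x$ to $y$ belong to no listed coalition
outside the link. In an IS partition, $y$ is captured if and only if $x$ is alone
or in a prefix of the link.
\end{lemma}
\begin{proof}
If $y$ is captured, then $x$ is in $Z_k$. Conversely, suppose that $x$ is alone
or in a prefix, and that $y$ is not captured. Each of $z_1,\dots,z_{k-1}$ is then
alone or in a prefix. The prefixes are nested, so $Z_j\in\pi$ for some
$1\le j<k$, and $z_{j+1},\dots,z_{k-1}$ are alone. The agent $z_{j+1}$ is alone
or equals $y$. In both cases he gains by joining $Z_j$, which welcomes him. \qed
\end{proof}

\begin{theorem}\label{th:noIS}
If $\F$ is not tame, then some strict $\F$-game has no IS partition.
\end{theorem}
\begin{proof}
Consider a closed walk $s_0\to\dots\to s_{L-1}\to s_0$ with $L\ge3$. Its
\emph{ring} has distinct agents $x_0,\dots,x_{L-1}$ of these sides and a link
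from each $x_i$ to its \emph{successor} $x_{i+1}$, with indices modulo $L$. Each
link has its own helpers. Different links list different coalitions, because
$L\ge3$ and every listed coalition is a pair $\{x_i,x_{i+1}\}$ or contains a
helper. We distinguish three cases. In each we suppose that $\pi$ is IS and
derive a contradiction.

\medskip\noindent\emph{Case 1: (T1) fails.}
Take the ring of an odd cycle traversed three times. By Lemma~\ref{le:link},
$x_{i+1}$ is captured if and only if $x_i$ is not. This is impossible since $L$
is odd.

\medskip\noindent\emph{Case 2: (T1) holds and (T3) fails.}
Let the group shape $\sigma$ admit sides $t$ and $t'$ in different halves of a
block. Take the ring of a closed walk of length $L\ge4$ in which $x_0$ has side
$t$ and some $x_j$ has side $t'$. Both $j$ and $L-j$ are odd.

Add a group $B$ of shape $\sigma$ made of new players. List the non-singleton
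prefixes of a build order of $B$, as well as $B+x_0$ and $B+x_j$. Agents in $B$
prefer larger listed coalitions. Each $x\in\{x_0,x_j\}$ ranks $B+x$ second,
directly after being captured.

All of $B$ lies in one coalition of $\pi$. Otherwise $\pi$ would contain a proper
prefix of $B$, and the next member, being alone, would join it. Hence $\pi$
contains $B$, $B+x_0$ or $B+x_j$.

Call an agent of the ring \emph{busy} if he is captured or is together with $B$.
By Lemma~\ref{le:link}, $x_{i+1}$ is captured if and only if $x_i$ is not busy.
For $i\notin\{0,j\}$, being busy is the same as being captured. As $j$ and $L-j$
are odd,
\begin{align*}
x_j\text{ is captured}&\iff x_0\text{ is not busy},\\
x_0\text{ is captured}&\iff x_j\text{ is not busy}.
\end{align*}
If $B+x_0\in\pi$, then $x_j$ is neither captured nor with $B$. So $x_0$ is
captured, a contradiction. The case $B+x_j\in\pi$ is symmetric. If $B\in\pi$,
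then $x_0$ and $x_j$ are both captured, since otherwise one of them would join
$B$. This contradicts the first equivalence.

\medskip\noindent\emph{Case 3: (T1) holds and (T2) fails.}
Let $s\to t$ and $s'\to t'$ be group arcs inside one block, with $s$ and $s'$ in
different halves. Let $\sigma$ be a group shape that contains $s$ and admits $t$.

We claim that $\sigma=\rho+s$ for a group shape $\rho$. By definition, $\sigma$
is either a pair $\{s,u\}$ of agent sides or of the form $\rho+u$, where $\rho$
is a group shape admitting $u$. If the claim fails, we have the first
alternative, or the second with $s\in\rho$. Either way, $s\to u$ and $u\to t$ are
arcs. Then there are walks of lengths one and two from $s$ to $t$, which is
impossible inside a block under (T1). This proves the claim. In the same way,
there is a group shape $\rho'$ such that $\rho'+s'$ is a group shape admitting
$t'$.

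Take a closed walk that uses both arcs, traverse it twice, and form its ring. Let
$u_0,u_1,u_2,u_3$ be the agents at the tails of the two arcs in the two
traversals, in cyclic order and with indices modulo $4$. They have sides
$s,s',s,s'$, and the distance along the ring from $u_i$ to $u_{i+1}$ is odd.

We modify the ring so that opposite agents compete for their helpers. The links
leaving $u_0$ and $u_2$ use one common group of helpers $B_0=B_2$, of shape
$\rho$. The links leaving $u_1$ and $u_3$ use another common group $B_1=B_3$, of
shape $\rho'$. The link leaving $u_i$ consists of a fixed build order of $B_i$,
then $u_i$, then the successor of $u_i$. Agents in these groups prefer larger
listed coalitions. As in Case~2, each $B_i$ lies in one coalition of $\pi$.

Call $u_i$ \emph{seated} if he is together with $B_i$. A seated agent is not
captured, and $u_i$ and $u_{i+2}$ are not both seated. We also have two further
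facts.
\begin{description}
\item[(a)] \emph{$u_{i+1}$ is captured if and only if $u_i$ is seated.}
The coalition $B_i+u_i$ is not in $\pi$, as the successor of $u_i$ would join it.
So this successor is captured if and only if $u_i$ is seated. An even number of
unmodified links leads from him to $u_{i+1}$, and by Lemma~\ref{le:link} captured
and uncaptured agents alternate along them.
\item[(b)] \emph{If $u_i$ is not captured and $u_{i+2}$ is not seated, then $u_i$
is seated.} Otherwise $u_i$ is alone and $B_i\in\pi$, so $u_i$ would join $B_i$.
\end{description}

Suppose $u_i$ is seated. By (a), $u_{i+1}$ is captured and hence not seated. As
$u_{i+2}$ is not seated, (a) shows that $u_{i+3}$ is not captured. Now (b) shows
that $u_{i+3}$ is seated. By (a), $u_i$ is captured, a contradiction.

So no $u_i$ is seated. By (a) none is captured, and then by (b) all are seated,
again a contradiction. \qed
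\end{proof}

The obstructions for the other concepts are simpler. The example for CNS is in
the spirit of the cyclic example of Sung and Dimitrov~\cite{SD07}.

\begin{proposition}\label{pr:noNS}
If some group shape contains two agents, then some strict $\F$-game has no
CNS\&IR partition, and hence no NS partition.
\end{proposition}
\begin{proof}
Let the players form one such group, with build order $z_1,\dots,z_k$. Both
$z_{k-1}$ and $z_k$ are agents. Agents rank the prefixes $Z_2,\dots,Z_k$ above
being alone and all other coalitions below, except that $z_{k-1}$ finds $Z_k$
unacceptable. An IR partition consists of a prefix $Z_j$ with $1\le j<k$ and
singletons. Then $z_{j+1}$ gains by joining $Z_j$, and he leaves nobody behind.
\qed
\end{proof}

\begin{proposition}\label{pr:noCNS}
If every shape of $\F$ is a group shape and $\F$ has a fork, then some strict
$\F$-game has no CNS partition.
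\end{proposition}
\begin{proof}
Let $\eta+s+t$ be a fork. Take a set $H$ of players with sides $\eta$, agents
$x_0,x_2$ of side $s$ and agents $x_1,x_3$ of side $t$, with indices modulo $4$.
Put $C_i=H+x_i$ and $D_i=H+x_i+x_{i+1}$. The listed coalitions are the $C_i$, the
$D_i$ and the non-singleton prefixes of a build order of $C_0$. Agents rank
listed coalitions above being alone, except that $x_i$ ranks $D_i$ directly below
being alone. They prefer each $C_i$ to each $D_j$. All unlisted non-singleton
feasible coalitions come last, with smaller ones above larger ones.

Such an unlisted coalition cannot occur in a CNS partition. It is a group, so the
last agent in its build order can leave behind a feasible coalition. He gains by
being alone, and nobody is worse off.

Any two listed coalitions intersect, so a CNS partition has at most one of them
and all other players are alone. If it contains a proper prefix of $C_0$,
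possibly of length one, the next agent joins. If it contains $C_i$, then
$x_{i+1}$ joins. If it contains $D_i$, then $x_i$ leaves to be alone, and the
others weakly prefer the remaining coalition $C_{i+1}$. So no partition is CNS.
\qed
\end{proof}

Next we show that a single counterexample makes the existence problem hard within
the same structure.

\begin{theorem}\label{th:hard}
Let $X$ be one of NS, IS, CNS and CNS\&IR. If $X$ is CNS, assume that every shape
of $\F$ is a group shape. If some $\F$-game has no $X$ partition, then checking
whether an $\F$-game has an $X$ partition is NP-complete. If that game is strict
and $X$ is not CNS\&IR, this holds even for strict games.
\end{theorem}
\begin{proof}
Membership in NP is clear. We reduce from the following NP-complete
problem~\cite{GJ79}.

\medskip\noindent
Name: \textsc{3-Sat}.\\
Instance: A set of clauses, each with three literals.\\
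Question: Is there a truth assignment that satisfies every clause?

\medskip\noindent\emph{Construction.}
By deleting players from the given game, obtain a game $G$ that has no $X$
partition, but has one after any player is deleted. The partition of $G$ into
singletons is IR and not $X$. So some agent $m$ gains by joining some player $z$,
and $\{m,z\}$ is feasible. Below, a \emph{man} is a new player of the side of
$m$, and a \emph{woman} is a new player of the side of $z$. The two sides may
coincide, and women may be objects.

For each variable $x$, create \emph{literal} women $x$ and $\bar x$, a woman
$c_x$, and men $v_x$ and $v_{\bar x}$. For each clause
$\ell_1\vee\ell_2\vee\ell_3$, create its own women $g,g',b$ and men
$p_1,p_2,p_3$. Call the women $c_x,g,g',b$ \emph{guarded}. For each guarded woman
$w$, create a man $a_w$ and a copy $G_w$ of $G$. The copy $z_w$ of $z$ also
counts as a woman. The men have the following lists:
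\begin{align*}
v_\ell&:\ c_x\succ\ell &&\text{for }\ell\in\{x,\bar x\},\\
p_k&:\ g\succ g'\succ\ell_k\succ b &&\text{for }k=1,2,3,\\
a_w&:\ w\succ z_w.
\end{align*}
A \emph{couple} is a man together with a woman on his list. Men rank their
couples as shown and above being alone. If women are agents, they rank their
couples
\begin{itemize}
\item above all other coalitions if $X$ is NS or IS;
\item directly below being alone if $X$ is CNS;
\item as tied with being alone if $X$ is CNS\&IR.
\end{itemize}
Players of $G_w$ compare coalitions inside $G_w$ as in $G$. Singletons, couples
and feasible coalitions inside a copy are called \emph{regular}. Agents rank all
other feasible coalitions below the regular ones, with smaller ones above larger
ones. Remaining comparisons are strict and arbitrary. The construction takes
polynomial time and has the claimed strictness.

\medskip\noindent\emph{From a partition to an assignment.}
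Let $\pi$ be an $X$ partition. All its coalitions are regular. For CNS, this
holds because the last agent in the build order of an irregular coalition could
leave, as in Proposition~\ref{pr:noCNS}. For the other concepts it follows from
IR.

No man in a couple prefers a woman who is alone to his partner. For NS and IS,
she would welcome him. For CNS and CNS\&IR, his partner would let him go.

Each $z_w$ is with $a_w$, since otherwise $\pi$ would induce an $X$ partition of
$G_w$. Hence each guarded woman $w$ is neither alone nor with $a_w$. In each
clause, the women $g,g',b$ are therefore matched with $p_1,p_2,p_3$. If $p_k$ is
with $b$, then $\ell_k$ is not alone. The men of every clause are matched within
their clause, so $\ell_k$ is with $v_{\ell_k}$. Finally, $c_x$ is with $v_x$ or
$v_{\bar x}$, so at most one of $x$ and $\bar x$ is matched. The matched literals
can thus all be made true, and they satisfy every clause.

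\medskip\noindent\emph{From an assignment to a partition.}
Given a satisfying assignment, match each $a_w$ with $z_w$ and use an $X$
partition of $G_w-z_w$. For each variable $x$ with true literal $\ell$, match
$v_\ell$ with $\ell$ and the other man with $c_x$. In each clause, match $b$ with
a man whose literal is true, and $g,g'$ with the other two men. False literals
stay alone. If $X$ is CNS\&IR, this partition is IR.

A deviation must create a regular coalition. No man can deviate, since the only
women who are alone are false literals and no man prefers one to his partner. No
woman can form a new couple, since no man is alone. Any other move of a matched
woman is unprofitable for NS and IS, and makes her partner worse off for CNS and
CNS\&IR. A player of $G_w-z_w$ can only create a regular coalition inside
$G_w-z_w$, where the partition is $X$. Hence the whole partition is $X$. \qed
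\end{proof}

We close this section by explaining why we let the sides have arbitrary size.

\begin{proposition}\label{pr:fixed}
Given a set $N$ and a list of permitted coalitions that includes the singletons,
it is coNP-hard to decide whether every hedonic game on $N$ in which only
permitted coalitions are acceptable has an IS partition.
\end{proposition}
\begin{proof}
We use the NP-complete problem \textsc{3-Dimensional Matching}~\cite{GJ79}. It
asks whether a given set of triples in $A\times B\times C$, where
$|A|=|B|=|C|=m$, contains $m$ disjoint triples. By adding isolated triples,
assume that $m\ge3$ is odd. Write $C=\{c_0,\dots,c_{m-1}\}$ and add players
$x_0,\dots,x_{m-1}$, with indices modulo $m$. For each given triple $(a,b,c_j)$,
permit the prefixes of the sequence $a,b,c_j,x_j,x_{j+1}$.

If there are $m$ disjoint triples, use their sequences as links. They form an odd
ring, which has no IS partition by Lemma~\ref{le:link}.

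Otherwise, fix any preferences. Start with an IS matching of the marriage game on
$A\cup B$, which exists by~\cite[Theorem~4]{Azi12}. Insert the other players one
at a time. Each chooses a best option among staying alone and joining a coalition
that welcomes him, with `permitted' in place of `feasible'. Insert $C$ first.
Some member of $C$ stays alone, and after rotating the indices it is $c_{m-1}$.
Then insert $x_0,\dots,x_{m-1}$ in this order.

Insertions make nobody worse off. A member of $A\cup B$ can only join a single
member of $A\cup B$, and a member of $C$ can only join a pair. Player $x_j$ can
only join a coalition $\{a,b,c_j\}$ or $\{a,b,c_{j-1},x_{j-1}\}$, and for $j=0$
the latter never forms. Thus no coalition that a player could join is created
after he has been placed. The final partition is therefore IS. \qed
\end{proof}

\section{Positive results}

We now show that the three obstructions to IS are the only ones. The algorithm
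treats the blocks in turn. Inside a block it runs deferred acceptance, but a
proposer may also commit himself permanently to an existing group and then
propose on its behalf.

\begin{theorem}\label{th:IS}
If $\F$ is tame, then every $\F$-game has an IS partition. One can be computed in
polynomial time, using at most $n^2$ proposal steps.
\end{theorem}
\begin{proof}
Order the blocks so that no arc leads from a later block to an earlier one. When
a block is processed, its agents are \emph{new}, while all objects and the agents
of earlier blocks are \emph{old}. We maintain a partition $\pi$ of the old
players into groups and single agents that is IS in the game restricted to the
old players. Initially $\pi$ consists of the single objects.

Consider the next block. By (T1) and (T2), its halves can be named $P$ and $Q$ so
that every group arc inside the block goes from $P$ to $Q$. We speak of
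$P$-agents and $Q$-agents. A group of $\pi$ is a \emph{site} if its shape admits
a side in $P$. By (T3), a site admits no side in $Q$. All other groups of $\pi$
are \emph{hosts}. Further hosts will be created below.

\medskip\noindent\emph{The procedure.}
The \emph{list} of a $P$-agent $p$ contains the following coalitions, provided
they are acceptable to him: $\{p,q\}$ for each $Q$-agent $q$, and $B+p$ for each
site $B$ that welcomes him. It is sorted from best to worst, with ties broken
arbitrarily.

Each $Q$-agent holds at most one offer. If she holds none, she takes any
acceptable offer. If she holds one, she drops it exactly when she receives a
strictly better one, which she takes. The following steps are performed in any
order for as long as possible.
\begin{enumerate}
\item A $P$-agent $p$ who has not settled, and who has no offer being held,
processes the next entry on his list. If it is $\{p,q\}$, he offers it to $q$. If
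it is $B+p$ and nobody has settled in $B$, he \emph{settles} in $B$ permanently
and $B+p$ becomes a host. If somebody has already settled in $B$, nothing
happens.
\item A host $H$ that has no offer being held offers $H+q$ to a $Q$-agent $q$
whom it welcomes and has not approached before.
\end{enumerate}
A list has at most $n$ entries, and each $Q$-agent is approached by at most $n$
hosts. So there are at most $n$ steps per new agent, and at most $n^2$ steps over
all blocks.

At the end, let $\pi'$ consist of the held offers, the hosts without a held
offer, the sites in which nobody settled, and singletons for the remaining
agents. Each proposer has at most one held offer, and an agent settles only when
he has none. Hence $\pi'$ is a partition of the old and new players into groups
and single agents. It has three properties.
\begin{description}
\item[(A)] Every old player weakly prefers $\pi'$ to $\pi$. This is because an
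old group is only extended by agents who are welcomed.
\item[(B)] Every $P$-agent $p$ weakly prefers $\pi'(p)$ to being alone and to
each entry that he has not processed. Indeed, if he is alone then his list is
exhausted. Otherwise $\pi'(p)$ is his last processed entry, possibly extended by
an agent whom that coalition welcomes.
\item[(C)] Every $Q$-agent $q$ weakly prefers $\pi'(q)$ to being alone and to
each offer she has received. She is alone only if she has received no acceptable
offer.
\end{description}

\noindent\emph{Stability.}
By (A)--(C), $\pi'$ is IR. Suppose that some $S\in\pi'$ welcomes an agent $x$
with $S+x\succ_x\pi'(x)$. Since $S$ is a group or a single agent, there is an arc
from the side of each agent in $S$ to the side of $x$. It is a group arc if $S$
is a group, and a pair arc otherwise. In the latter case the two sides lie in
opposite halves of the same block. There are three cases.
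\begin{enumerate}
\item \emph{$x$ is old.} By the order of the blocks, $S$ contains no new agent,
so $S\in\pi$. By (A), $S+x\succ_x\pi(x)$. This contradicts the stability of
$\pi$.
\item \emph{$x$ is a $P$-agent.} No group arc inside the block ends in $P$. So
$S$ is a single $Q$-agent or a group without new agents. In the latter case it is
a site in which nobody has settled. Thus $S+x$ is on the list of $x$, and by (B)
he has processed it. If $S$ is a site, he would have settled there. If
$S=\{q\}$, then $q$ has received an acceptable offer, contrary to (C).
\item \emph{$x$ is a $Q$-agent.} Then $S$ contains no $Q$-agent, and by (T3) it
is not a site. So $S$ is a single $P$-agent or a host without a held offer. Since
$S$ welcomes $x$ and the procedure has stopped, $S+x$ has been offered to $x$.
This contradicts (C).
\end{enumerate}
Hence $\pi'$ is IS, and we continue with the next block. \qed
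\end{proof}

Theorems~\ref{th:noIS}, \ref{th:hard} and~\ref{th:IS} together give our main
result.

\begin{theorem}[Dichotomy for IS]\label{th:main}
Let $\F$ be a market structure. If $\F$ is tame, then every $\F$-game has an IS
partition, and one can be computed in polynomial time. Otherwise, some $\F$-game
has no IS partition, and checking whether one exists is NP-complete, even for
strict $\F$-games.
\end{theorem}

For example, the structure with shapes $A_1A_2$, $A_1A_2A_3$, \dots,
$A_1A_2\cdots A_k$ is tame for every $k$. By Proposition~\ref{pr:core}, it does
not guarantee a core stable partition once $k\ge3$.

\begin{corollary}
Consider three agent sides $M,W,D$, the shape $MWD$, and any subset of the shapes
$MW$, $MD$, $WD$. An IS partition is guaranteed if at most one of the three pairs
is allowed. Otherwise, checking existence is NP-complete.
\end{corollary}
\begin{proof}
Without pairs there are no arcs. With $MW$ only, the blocks are $\{M,W\}$ and
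$\{D\}$, and $D$ is the only admitted side, so the structure is tame. With $MW$
and $MD$, there is an odd cycle $M\to W\to D\to M$. The other cases are
symmetric. \qed
\end{proof}

Theorem~\ref{th:IS} also applies to games that come without sides.

\begin{corollary}
Let a hedonic game be given by individually rational lists of
coalitions~\cite{Bal04}. Make each player a separate agent side, and take as
shapes the non-singleton coalitions that are acceptable to all their members.
Tameness of this structure can be tested in polynomial time. If it holds, the
game has an IS partition, which can be computed in polynomial time.
\end{corollary}
\begin{proof}
An IS deviation from an IR partition creates a coalition acceptable to all its
members. So declaring the other coalitions infeasible does not change the set of
IS partitions. The test and the procedure above run in time polynomial in the
number of players and the length of the lists. \qed
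\end{proof}

Finally, we complete the classification for the other concepts. The second part
extends the argument of~\cite[Theorem~3]{Azi12} for roommate games.

\begin{theorem}\label{th:others}
Let $\F$ be a market structure.
\begin{enumerate}
\item If no group shape contains two agents, then every $\F$-game has an NS
partition, and hence a CNS\&IR partition, computable in polynomial time.
Otherwise, checking existence is NP-complete for both concepts, and for NS even
in strict games.
\item Suppose that every shape of $\F$ is a group shape. If $\F$ has no fork,
then every $\F$-game has a CNS partition, computable in polynomial time.
Otherwise, checking existence is NP-complete, even in strict games.
\end{enumerate}
\end{theorem}
\begin{proof}
The hardness statements follow from Propositions~\ref{pr:noNS}
and~\ref{pr:noCNS} and Theorem~\ref{th:hard}.

For the first part, let the agents in turn choose a best option among staying
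alone and joining an object that is still alone. By assumption, no agent can
feasibly join a coalition of the resulting partition that contains another agent.
Every object that is alone at the end was available to everyone. So the partition
is NS.

For the second part, start from singletons and perform arbitrary CNS deviations.
Order each coalition $z_1,\dots,z_k$ by time of arrival. We maintain that every
prefix $Z_j$ is feasible and that $Z_j\succ_{z_j}\{z_j\}$ for $j\ge2$. Call $Z_j$
the \emph{record} of $z_j$.

Only the last member of a coalition can make a CNS deviation. For $k=2$, the
departure of $z_1$ would hurt $z_2$. For $k\ge3$, a departing agent must leave
behind a feasible coalition, as otherwise the others are worse off. Agent $z_k$
does so, and a second such agent would give a fork.

When $z_k$ moves, he becomes the last member of a coalition that he strictly
prefers to his record. Thus the invariant is preserved, his record strictly
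improves, and no other record changes. Each agent has polynomially many possible
records, so the process reaches a CNS partition after polynomially many steps.
\qed
\end{proof}

In particular, checking whether a marriage or roommate game with ties has a
matching that is both CNS and IR is NP-complete.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Shapes & Setting & IS & CNS\\
\midrule
$MW$ & marriage & always & always\\
$RR$ & roommates & NP-C (T1) & always\\
$HR,\ HRR$ & hospitals with peer effects & NP-C (T1) & NP-C\\
\midrule
$MW,\ MWD$ & couples may adopt a dog & always & always\\
$MW,\ MD,\ MWD$ & single men may also adopt & NP-C (T1) & NP-C\\
\midrule
$MW,\ hM,\ hMW$ & men rent, women may move in & always & always\\
$hM,\ hMW,\ gW,\ gMW$ & each sex rents its own houses & NP-C (T2) & always\\
$MW,\ hM,\ hW$ & single rooms for both sexes & NP-C (T3) & always\\
\bottomrule
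\end{tabular}
\medskip
\caption{Instances of Theorems~\ref{th:main} and~\ref{th:others}. `Always' means
that a stable partition exists and can be computed in polynomial time. `NP-C'
means that checking existence is NP-complete; for IS, the violated condition is
shown. For NS and CNS\&IR, every row is NP-complete.}
\label{tab:examples}
\end{table}

\section{Conclusions}

We classified all finite market structures with unrestricted preferences
according to whether they guarantee an IS partition. For IS there is no
intermediate case: either a stable partition always exists and can be found
efficiently, or its existence is NP-complete. The same holds for NS, for
CNS\&IR and, when all shapes are group shapes, for CNS.

The boundaries differ markedly (see Table~\ref{tab:examples}). The NS guarantee
is lost as soon as two agents can come together through individual moves. Without
objects, the core guarantee is lost as soon as three players can form a
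coalition. The IS and CNS guarantees survive with coalitions of any size. For IS
what matters is who can join whom, and for CNS it is who can leave.

Our counterexamples use unacceptable coalitions. Without them the picture must be
different, since existence of an IS roommate matching can then be checked in
polynomial time although it is not guaranteed~\cite{Azi12}. A classification for
that setting is open. So is the classification for CNS when some shapes are not
group shapes. Finally, we do not know for which tame structures IS deviations can
lead from every partition to a stable one; see~\cite{BBW23} for this question in
other hedonic games.

\end{document}
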